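# The Mixed Vertex Packing Problem One Edge beyond Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixed vertex packing problem when two continuous variables are allowed to be in conflict. This problem is polynomial on bipartite graphs. We prove that it is weakly NP-hard, and that its polytope can have exponential extension complexity, on planar graphs of treewidth at most three that become bipartite when one edge is deleted. Consequently, mixed integer programming with rational right hand sides is NP-hard for matrices with at most two nonzeros per row and all subdeterminants at most two in absolute value. Pure integer programming is polynomial for such matrices. For graph classes closed under minors and under adding leaves, we show that the problem is polynomial if the class excludes a chain of triangles, and NP-hard otherwise. Finally, we settle a conjecture of Atamtürk, Nemhauser and Savelsbergh on instances whose continuous vertices are independent: these are polynomial on chordal graphs but NP-hard on comparability graphs.

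KEY WORDS: mixed conflict graphs, vertex packing, bounded subdeterminants, extended formulations, mixed integer programming.

## 1 Introduction

We ask which of the graph structures that make vertex packing easy still do so in the presence of continuous variables. Let $G=(V,E)$ be a simple graph whose vertices are partitioned into a set $N$ of *binary* vertices and a set $M$ of *continuous* vertices. For each edge $e$, let $b_e\in[1,2)$ be rational. The *mixed vertex packing problem* (MVPP) is
$$\max\{cz:\ z\in \mathrm{MVP}\},$$
where
$$\mathrm{MVP}=\{z\in[0,1]^V:\ z_u+z_v\le b_{uv},\ uv\in E;\quad z_v\in\{0,1\},\ v\in N\}.$$

Atamtürk, Nemhauser and Savelsbergh [2] introduced this problem for the case in which $M$ is an independent set. We call such instances *classical*. Their mixed edge inequality $ax+y\le u$, with $0<a\le u$ and $0\le y\le u$, is equivalent for binary $x$ to $x+y/u\le 2-a/u$. We also allow edges within $M$, as Conforti, Gerards and Zambelli [7] do for the equivalent covering problem.

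**Example.** Suppose $x$ is binary and $0\le y_1,y_2\le 9$. Put $z=(x,y_1/9,y_2/9)$. The implication $x=1\Rightarrow y_1\le 6$ gives the classical edge $z_1+z_2\le 5/3$. A shared capacity $y_1+y_2\le 12$ gives the edge $z_2+z_3\le 4/3$ between two continuous vertices. □

Classical instances on bipartite graphs are solvable in polynomial time [2]. For a general instance on a bipartite graph, complementing the variables on one side turns the edge inequalities into difference constraints. The result is a mixed integer dual network problem. Conforti, Di Summa, Eisenbrand and Wolsey [6] give extended formulations for these problems, and Zambelli [18] solves them in strongly polynomial time. Having two nonzeros per row matters here, since mixed integer feasibility is NP-complete for general totally unimodular matrices [6].

For pure integer problems, tractability extends well beyond bipartite graphs. If deleting one vertex makes the graph bipartite, then the bound, edge and odd cycle inequalities describe the vertex packing polytope [10]. Artmann, Weismantel and Zenklusen [1] solve in polynomial time all integer programs whose subdeterminants are at most two in absolute value. Fiorini, Joret, Weltge and Yuditsky [9] allow any fixed bound when there are at most two nonzeros per row. It is natural to hope for a common generalization of [9] and [18] to mixed integer programs with two nonzeros per row and bounded subdeterminants.

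Our main result rules this out, unless P = NP. *MVPP is NP-hard on planar graphs of treewidth at most three that become bipartite after deleting a single edge.* Their constraint matrices have subdeterminants in $\{0,\pm1,\pm2\}$. Unconditionally, $conv(\mathrm{MVP})$ can require linear and semidefinite formulations of size $2^{\Omega(n)}$ on such graphs with $n$ vertices. The hard instances use edges within $M$ and right hand sides with large denominators. We show that both features are necessary for hardness on these graphs.

We also identify the structure that takes the place of bounded treewidth. *On a class closed under minors and under adding leaves, MVPP is polynomial if the graphs have polynomially many paths, and NP-hard otherwise.* The only obstruction is a long chain of triangles. Mixed integer programs of bounded treewidth are well known to be NP-hard, since subset sum can be written with partial sums; see [4] for this setting. That formulation has three variables per row and large matrix entries, whereas ours has two unit entries per edge.

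Finally, the 1998 version of [2] conjectures that classical instances are polynomial on chordal graphs, on comparability graphs, and possibly on all perfect graphs. We prove the first statement and show that the other two fail unless P = NP.

The hardness construction draws on two earlier ideas. Repeated reflections describe exponentially many points with few inequalities, as in Kaibel and Pashkovich [14]. Disser and Skutella [8] encode a partition problem by comparing two slightly perturbed counting gadgets in a flow network. Our task is to impose the reflections exactly, at no net cost, using only packing inequalities and only one edge that violates bipartiteness.

Section 2 treats the polynomial cases. Section 3 contains the construction and the main result. In Section 4, we derive the bound on formulations and the dichotomy. Section 5 settles the conjecture, and Section 6 discusses the limits of our results.

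Throughout, $n=|V|$, $G(M)$ is the subgraph induced by $M$, and $a^+=\max(a,0)$. The *chain of $k$ triangles*, $T_k$, consists of a path $v_0v_1\dots v_k$ and, for each $i=1,\dots,k$, a new vertex adjacent to $v_{i-1}$ and $v_i$. *Adding a leaf* means adding a new vertex with exactly one neighbor.

## 2 The case of few paths

In this section, each edge $uv$ may carry an arbitrary inequality $\alpha z_u+\beta z_v\le b$ with rational data and $\alpha,\beta\neq0$. The bounds and integrality conditions are as before. We call this a *two-variable program* and denote its feasible set by $Z$. Following the approach of [6], we first list the values that a variable can take at an extreme point. When counting paths, we include single vertices and distinguish the two directions of a path.

**Proposition 2.1** *Suppose $G(M)$ has $\pi$ paths. In time polynomial in $\pi$ and the input size, one can compute sets $L_v\subseteq[0,1]$ with $|L_v|\le 2+3n\pi$ such that every extreme point $z$ of conv(Z) satisfies $z_v\in L_v$ for all $v$. For $v\in N$, we have $L_v=\{0,1\}$.*

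*Proof.* Let $z$ be an extreme point and suppose $0<z_v<1$. Consider the graph formed by the fractional variables and the tight edges between them. Let $K\subseteq M$ be its component containing $v$.

Suppose a tight edge joins $K$ to a vertex $u$ with $z_u\in\{0,1\}$. Then $z_v$ is determined by a path of $G(M)$ starting at $v$, one further edge, and the value $z_u$.

Otherwise, the homogeneous equations of the tight edges in $K$ have only the zero solution, since a nonzero solution would allow us to perturb $z$ in both directions within $Z$. Take a depth-first search tree of $K$ rooted at $v$. Its edges express every variable of $K$ as an affine function of $z_v$. Some non-tree edge then gives an equation in which $z_v$ has a nonzero coefficient. This edge joins a vertex to one of its ancestors. Hence $z_v$ is determined by a path of $G(M)$ starting at $v$ and an edge from its last vertex back to the path.

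The two cases give at most $3n\pi$ values, each of polynomial encoding length. We find them by enumerating the paths, keep those in $[0,1]$, and add 0 and 1. □

The next construction is standard; see, for example, [4].

**Proposition 2.2** *Given a tree decomposition of $G$, let $\Sigma_t$ be the set of assignments from the lists $L_v$ to bag $t$ that satisfy all inequalities within the bag. From these sets, one can construct in polynomial time an extended formulation of conv(Z) with $\sum_t|\Sigma_t|$ inequalities.*

*Proof.* The variables are a probability distribution on each $\Sigma_t$. We require adjacent bags to induce the same distribution on their intersection, and we let $z_v$ be the mean of coordinate $v$.

Every extreme point of $conv(Z)$ is obtained from point masses. Conversely, given such distributions, sample the root bag. Then sample each other bag conditionally on its intersection with its parent. Every edge lies in a bag, so the outcome is a random point of $Z$, and its mean is $z$. □

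**Proposition 2.3** *For fixed $k$, a graph with no $T_k$ minor has polynomially many paths.*

*Proof.* The $2\times(2k+1)$ grid has a $T_k$ minor: contract every other rung, starting with the first, and shorten each of the resulting 4-cycles to a triangle. We use the following theorem of Huynh, Joret, Micek, Seweryn and Wollan [12]. For every $\ell$ there is a $d$ such that every graph with no $2\times\ell$ grid minor has a vertex coloring with $d$ colors in which every 2-connected subgraph has a color that appears exactly once.

Let $\pi_d$ be the largest number of paths in a graph with at most $n$ vertices that has no $T_k$ minor and has such a coloring with $d$ colors. Thus $\pi_0=0$. Deleting a uniquely colored vertex from a 2-connected block leaves at most $d-1$ colors. A path in the block either avoids this vertex or is split by it into two possibly empty paths. Hence the block has at most $2(\pi_{d-1}+1)^2$ paths.

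All paths with given ends traverse the same sequence of blocks, entering and leaving each block at the same vertices. A 2-connected block in the sequence has a cycle through these two vertices, and this cycle contracts to a triangle having both as corners. Therefore at most $k-1$ blocks in the sequence are 2-connected, and the others are single edges. It follows that
$$\pi_d\le n^2\left(2(\pi_{d-1}+1)^2\right)^{k-1}.$$
For fixed $d$ and $k$, this gives a polynomial bound. □

**Theorem 2.4** *Fix $k$, and suppose $G(M)$ has no $T_k$ minor.*

1. *If $G$ has treewidth at most $k$, then an extended formulation of conv(Z) can be constructed in polynomial time.*
2. *If deleting at most $k$ vertices makes $G$ bipartite, then MVPP can be solved in polynomial time.*

*Proof.* By Propositions 2.1 and 2.3, the lists $L_v$ can be computed in polynomial time. For the first statement, find a tree decomposition of width at most $k$ [5] and apply Proposition 2.2.

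For the second, find the vertices to be deleted by enumeration and try all assignments to them from their lists. Each feasible assignment leaves a bipartite instance with modified upper bounds. This is a mixed integer dual network problem, which is polynomial by [18]. □

In particular, both statements apply to classical instances.

## 3 The case of one odd edge

In this section, we subtract $\frac12$ from every continuous variable, so that it ranges over $[-\frac12,\frac12]$. An edge between continuous variables then reads $p+q\le h$ with $0\le h<1$. An edge with $b_e=1$ between a continuous variable $w$ and a binary variable $x$ reads $w+x\le\frac12$. We write the objective as a cost to be minimized.

### 3.1 Piecewise linear costs

**Proposition 3.1** *Let $p,q\in[-\frac12,\frac12]$ and $0\le h<1$. With $w\in[-\frac12,\frac12]$ and $x\in\{0,1\}$,*
$$(p-q-h)^+=\min\{-w-q:\ w+p\le h,\ w+q\le0\},\tag{1}$$
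$$|p|=\min\{1-2w-p:\ w+p\le\tfrac12\},\tag{2}$$
$$-|p|=\min\{-p-2w-x:\ w+p\le0,\ w+x\le\tfrac12\}.\tag{3}$$
*The minimizer in (3) has $x=1$ if $p>0$, and $x=0$ if $p<0$.*

*Proof.* The largest feasible $w$ is $\min(h-p,-q)$ in (1) and $\frac12-p^+$ in (2). Both lie in $[-\frac12,\frac12]$. In (3), the choice $x=0$ allows $w=-p$ and gives the value $p$. The choice $x=1$ forces $w=-\frac12$ and gives the value $-p$. □

Consider continuous *main* variables subject to edge inequalities. Suppose their cost is an affine function plus a positive combination of terms (1), (2) and (3). Giving each term its own auxiliary variables turns this problem into an instance of MVPP. A term (1) adds a path of length two between $p$ and $q$. A term (2) adds a leaf at $p$. A term (3) adds a pendant path of length two that ends in a binary vertex.

### 3.2 Folding

Call $h_1,\dots,h_r$ *admissible* if $h_i>\sum_{j>i}h_j$ for all $i$ and $\sum_ih_i\le\frac12$. A *fold* of $h$ is a solution $s=(s_0,\dots,s_r)$ of
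$$s_i=h_i-|s_{i-1}|,\quad i=1,\dots,r,\qquad s_r=0.\tag{4}$$

**Proposition 3.2** *The folds of an admissible sequence are the vectors*
$$s_i=-\varepsilon_i\sum_{j>i}\varepsilon_jh_j,\qquad i=0,\dots,r,$$
*where $\varepsilon_0=-1$ and $\varepsilon_1,\dots,\varepsilon_r\in\{-1,1\}$. Their coordinates lie in $[-\frac12,\frac12]$. For $i<r$, the coordinate $s_i$ is nonzero and has sign $-\varepsilon_i\varepsilon_{i+1}$.*

*Proof.* For $i\geq 1$, the sum $\sum_{j\ge i}\varepsilon_jh_j$ has sign $\varepsilon_i$ by admissibility. This gives the stated signs, and
$$|s_{i-1}|=h_i+\varepsilon_i\sum_{j>i}\varepsilon_jh_j=h_i-s_i.$$
We have thus found $2^r$ folds with distinct sign patterns. There are no others, since $s_i$ determines $s_{i-1}$ up to sign. The bound on the coordinates follows from $\sum_ih_i\le\frac12$. □

**Example.** For $h=(\frac14,\frac1{16})$, the folds are $(\pm\frac3{16},\frac1{16},0)$ and $(\pm\frac5{16},-\frac1{16},0)$. □

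We encode subset sum by requiring two folds to start at the same point. Let $a_1,\dots,a_m$ be nonnegative integers with sum $A>0$, let $B$ be an integer with $0\le B\le A$, and put
$$X=\{\xi\in\{0,1\}^m:\ a\xi=B\}.$$
Let $r=2m$ and define
$$g_1=2B-A-2A(m-1),\qquad g_{2j-1}=2A\ \ (2\le j\le m),\qquad g_{2j}=a_j\ \ (1\le j\le m),$$
$$h_i=4^{-i},\qquad h'_i=h_i+4^{-r-1}\frac{g_i}{\sum_j|g_j|}.$$
We have
$$h_i-\sum_{j>i}h_j>\tfrac23\,4^{-r},\qquad \sum_ih_i<\tfrac13,\qquad\sum_i|h'_i-h_i|=4^{-r-1}.\tag{5}$$
Hence both sequences are admissible. A *double fold* is a fold $s$ of $h$ together with a fold $s'$ of $h'$ such that $s_0=s'_0$.

**Proposition 3.3** *For a double fold, let $\xi_j=1$ if $s_{2j-1}>0$, and $\xi_j=0$ if $s_{2j-1}<0$. The vectors $\xi$ obtained in this way are exactly the elements of $X$.*

*Proof.* By Proposition 3.2, double folds correspond to sign vectors with $\sum_i\varepsilon_ih_i=\sum_i\varepsilon'_ih'_i$. If $\varepsilon\ne\varepsilon'$, then considering the first index at which they differ gives
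$$\Big|\sum_i(\varepsilon_i-\varepsilon'_i)h_i\Big|>\tfrac43\,4^{-r}.$$
This exceeds the total perturbation in (5). Therefore double folds correspond to the vectors $\varepsilon=\varepsilon'$ with $\sum_i\varepsilon_ig_i=0$.

Negating $\varepsilon_1,\dots,\varepsilon_r$ changes only the common starting point, so we may assume $\varepsilon_1=1$. Write $\varepsilon_{2j}=1-2\xi_j$, and let $\nu$ be the number of odd $i$ with $\varepsilon_i=-1$. Then
$$\sum_i\varepsilon_ig_i=2(B-a\xi)-4A\nu.$$
Since $B-a\xi\le A$, this vanishes if and only if $\nu=0$ and $\xi\in X$. In that case, $s_{2j-1}$ has sign $-\varepsilon_{2j}=2\xi_j-1$, as required. □

### 3.3 Two hard families

We impose (4) in two ways. The first uses one triangle for each equation. The second carries both $s_i$ and $-s_i$, so that a change of sign is needed only once.

**Theorem 3.4** *Given $(a,B)$, one can construct in polynomial time two instances of MVPP with $O(m)$ vertices. Each has an affine cost $\varphi$ such that $\varphi\ge0$ on MVP, and the projection of $\{z\in \mathrm{MVP}:\varphi(z)=0\}$ onto $m$ of the binary coordinates is $X$. Moreover:*

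1. *In the first instance, $G$ is obtained from $T_{4m}$ by repeatedly adding leaves.*
2. *In the second instance, $G$ is planar, has treewidth at most three, and becomes bipartite when one edge is deleted.*

*Proof.* For each instance, we give a nonnegative cost on the main variables that vanishes exactly at the double folds.

*First instance.* The main variables are $s_0,\dots,s_r$ and $s'_0,\dots,s'_r$, where $s_0$ and $s'_0$ are the same variable. We impose
$$s_{i-1}+s_i\le h_i,\qquad s'_{i-1}+s'_i\le h'_i,\qquad i=1,\dots,r.$$
Define
$$\tau_h(p,q)=2(q-p-h)^++h-q-|p|,$$
and suppose $p+q\le h$. If $p\ge0$, then $\tau_h$ is the sum of the nonnegative terms $2(q-p-h)^+$ and $h-p-q$. It vanishes exactly at $q=h-p$. If $p<0$, then $\tau_h=|q-p-h|$. This vanishes exactly at $q=h+p$, which satisfies $p+q\le h$.

Thus $\tau_h\ge0$, with equality if and only if $q=h-|p|$. The required cost is
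$$\sum_{i=1}^r\left(\tau_{h_i}(s_{i-1},s_i)+\tau_{h'_i}(s'_{i-1},s'_i)\right)+|s_r|+|s'_r|.$$
The main variables form a path with $2r$ edges. The terms (1) complete each edge to a triangle, and the other terms add pendant paths. So $G$ has the stated form.

*Second instance.* The main variables are pairs $(p_i,q_i)$ and $(p'_i,q'_i)$ for $i=0,\dots,r$, where the two pairs with index 0 are the same. The only edge between main variables is
$$p_0+q_0\le0.\tag{6}$$
For consecutive pairs $(p,q)$ and $(\bar p,\bar q)$, define
$$\begin{aligned}\sigma_h={}&2\left[(\bar p-p-h)^++(\bar p-q-h)^++(p-\bar q-h)^++(q-\bar q-h)^+\right]\\&+2h-\bar p+\bar q-|p|-|q|.\end{aligned}$$
The intended values of $\bar p$ and $\bar q$ are
$$P=\min(p,q)+h,\qquad Q=\max(p,q)-h.$$
Let $\delta=|\bar p-P|+|\bar q-Q|$ be the deviation from them.

The bracket in $\sigma_h$ is at least $(\bar p-P)^++(Q-\bar q)^+$, and it is zero when $\delta=0$. Also,
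$$2h-\bar p+\bar q=(P-\bar p)+(\bar q-Q)+|p-q|.$$
Using $2t^+-t=|t|$, we obtain
$$\sigma_h\ge\delta+|p-q|-|p|-|q|,\quad\text{with equality if }\delta=0.\tag{7}$$
Since $|p|+|q|=\max(|p-q|,|p+q|)$ and $P+Q=p+q$, it follows that
$$\sigma_h\ge\delta-|p+q|,\qquad|\bar p+\bar q|\le|p+q|+\delta.\tag{8}$$
So $\sigma_h$ may be negative, but only when $p+q\ne0$. We choose weights that make any such imbalance cost more than it can gain later.

Let $\sigma_i$ and $\delta_i$ denote these quantities for the step from $(p_{i-1},q_{i-1})$ to $(p_i,q_i)$ with $h=h_i$. Define $\sigma'_i$ and $\delta'_i$ likewise for the primed pairs, with $h=h'_i$. By (6), the linear function $\delta_0=-(p_0+q_0)$ equals $|p_0+q_0|$. The cost is
$$\Psi=\delta_0+\sum_{i=1}^r4^{-i}(\sigma_i+\sigma'_i)+|p_r|+|p'_r|.$$

The second inequality in (8) gives $|p_{i-1}+q_{i-1}|\le\sum_{j=0}^{i-1}\delta_j$. The first then gives $\sigma_i\ge\delta_i-\sum_{j=0}^{i-1}\delta_j$. Since $\sum_{i>j}4^{-i}\le4^{-j}/3$,
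$$\sum_{i=1}^r4^{-i}\sigma_i\ge\frac23\sum_{i=1}^r4^{-i}\delta_i-\frac13\delta_0.$$
The same bound holds for the primed steps. Therefore
$$\Psi\ge\frac13\delta_0+\frac23\sum_{i=1}^r4^{-i}(\delta_i+\delta'_i)+|p_r|+|p'_r|\ge0.$$

If $\Psi=0$, then all deviations vanish and $p_r=p'_r=0$. By induction, $q_i=-p_i$ and $p_i=h_i-|p_{i-1}|$, and similarly for the primed pairs. Hence $(p,p')$ is a double fold. Conversely, take a double fold $(p,p')$ and put $q=-p$ and $q'=-p'$. All deviations vanish, so $\Psi=0$ by the equality case of (7).

After deleting the edge (6), the graph is bipartite. One side consists of the main and binary variables, and the other consists of the auxiliary variables $w$. For planarity and treewidth, place a $K_4$ on each two consecutive pairs. This gives a sequence of copies of $K_4$ glued along edges, which is planar and has treewidth three. The graph $G$ is obtained from it by deleting edges, subdividing edges and adding leaves. So $G$ is planar and has treewidth at most three.

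*The projection.* In either instance, let $\varphi$ be the affine cost obtained from Proposition 3.1. It is nonnegative on MVP. It vanishes exactly when the main variables describe a double fold and all auxiliary variables are minimizers. The binary variable in the term $-|s_{2j-1}|$, or $-|p_{2j-1}|$, then equals $\xi_j$. Proposition 3.3 completes the proof. □

**Corollary 3.5** *MVPP is NP-hard on each of the two families in Theorem 3.4. Under the exponential time hypothesis, neither family has an algorithm with running time $2^{o(n)}$ times a polynomial in the input size.*

*Proof.* The minimum of $\varphi$ is zero if and only if $X\ne\emptyset$, and $n=O(m)$. Subset sum is NP-complete. Under the hypothesis, it has no algorithm with running time $2^{o(m)}$ times a polynomial [13]. □

**Corollary 3.6** *Mixed integer programming with rational right hand sides is NP-hard for $\{0,\pm1\}$ matrices with at most two nonzeros per row and all subdeterminants in $\{0,\pm1,\pm2\}$. This holds even if deleting one row makes the matrix totally unimodular.*

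*Proof.* Take the second instance, including its bound constraints. Without the row (6), the matrix consists of the incidence matrix of a bipartite graph and signed unit rows. Hence it is totally unimodular. Expanding a subdeterminant along the row (6) gives at most two nonzero terms, each equal to $\pm1$. □

## 4 The MVP polytope and a dichotomy

By Theorem 3.4, $conv(X)$ is a projection of the face of $conv(\mathrm{MVP})$ defined by $\varphi=0$. Passing to a face or a projection does not increase the size of a formulation. Lower bounds therefore transfer from $conv(X)$ to $conv(\mathrm{MVP})$.

**Theorem 4.1** *Each of the two families in Theorem 3.4 contains instances with arbitrarily large $n$ for which every linear or semidefinite extended formulation of conv(MVP) has size $2^{\Omega(n)}$.*

*Proof.* Pelleriti and Pokutta [16, Main Theorem 4] prove that, for all large $\ell$, there is a graph $H$ of bounded degree on $\ell$ vertices whose vertex packing polytope requires linear and semidefinite formulations of size $2^{\Omega(\ell)}$.

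Number the edges of $H$. For the $j$th edge $uv$, write $\xi_u+\xi_v+\xi_{uv}=1$ with a binary slack variable $\xi_{uv}$. Multiply this equation by $4^j$ and sum over all edges. Each left hand side is at most three, so the resulting single equation has the same binary solutions as the system. It has $m=O(\ell)$ variables, and $conv(X)$ projects onto the vertex packing polytope of $H$. Now apply Theorem 3.4. □

The order of the exponent is optimal, since MVP is a union of at most $2^n$ polytopes with explicit descriptions [3]. Using the earlier bound of [11] in place of [16] gives $2^{\Omega(n/\log n)}$ for linear formulations.

**Theorem 4.2** *Let $\mathcal G$ be a class of graphs closed under minors and under adding leaves.*

1. *If $T_k\notin\mathcal G$ for some $k$, then the graphs in $\mathcal G$ have polynomially many paths. Every two-variable program on $\mathcal G$, and in particular MVPP, has an extended formulation that can be constructed and solved in polynomial time.*
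2. *Otherwise, $\mathcal G$ contains graphs with exponentially many paths, MVPP is NP-hard on $\mathcal G$, and conv(MVP) can require formulations of size $2^{\Omega(n)}$.*

*Proof.* In the first case, no graph in $\mathcal G$ has a $T_k$ minor. Since $T_k$ is planar, $\mathcal G$ has bounded treewidth [17]. Proposition 2.3 and Theorem 2.4 apply, with a larger $k$ if necessary.

In the second case, $\mathcal G$ contains every $T_k$, which has $2^k$ paths from $v_0$ to $v_k$. It also contains the first family of Theorem 3.4. Corollary 3.5 and Theorem 4.1 give the remaining claims. □

For example, MVPP is polynomial on graphs that become forests after deleting a fixed number of vertices, but it is NP-hard on outerplanar graphs.

## 5 Perfect graphs

The graphs in the first family of Theorem 3.4 are chordal, so MVPP is NP-hard on chordal graphs. The conjecture of [2] concerns classical instances, for which the answer is different.

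**Theorem 5.1** *Suppose $M$ is an independent set.*

1. *If $G$ is chordal, then an extended formulation of conv(MVP) can be constructed in polynomial time.*
2. *MVPP is strongly NP-hard on comparability graphs, and hence on perfect graphs.*

*Proof.* A chordal graph has a tree decomposition with at most $n$ bags, all of them cliques, and it can be found in polynomial time. Each bag contains at most one continuous vertex. In a feasible assignment, at most one of its binary variables equals one. The lists of Proposition 2.1 have polynomial size because $G(M)$ has no edges. Hence each $\Sigma_t$ can be listed in polynomial time, and Proposition 2.2 gives the first statement.

For the second, we adapt the correspondence between vertex cover and minimum satisfiability [15]. Let $H$ be a graph with $\ell$ vertices and at least one edge. Put $M=V(H)$. For every edge $e=uv$ of $H$, create two binary vertices $(e,u)$ and $(e,v)$, joined by an edge with right hand side 1. Join every binary vertex to every continuous vertex. The edge between $(e,v)$ and $v$ has right hand side 1, and all other edges between $N$ and $M$ have right hand side $\frac32$.

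Orient the matching edges arbitrarily and all other edges toward $M$. This orientation is transitive, so $G$ is a comparability graph.

Give weight $\ell+1$ to each binary vertex and weight 1 to each continuous vertex. An optimal solution selects exactly one of $(e,u)$ and $(e,v)$ for every edge $e$. The selected ends form a vertex cover $C$ of $H$, and every minimal vertex cover can be selected in this way. The best continuous values are 0 on $C$ and $\frac12$ elsewhere. Thus the optimal value is
$$(\ell+1)|E(H)|+\tfrac12\alpha(H),$$
where $\alpha(H)$ is the largest size of a vertex packing in $H$. Computing $\alpha(H)$ is NP-hard, and all numbers in the instance are polynomially bounded. □

## 6 Extensions

The hardness in Corollary 3.5 is weak, and it must be so unless P = NP. If all right hand sides of MVPP are multiples of $1/D$, the proof of Proposition 2.1 shows that all coordinates of extreme points are multiples of $1/(2D)$. The methods of Theorem 2.4 then run in time polynomial in $D$ and the input size, without any condition on $G(M)$. In particular, Corollary 3.6 makes no claim about integral right hand sides.

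Theorem 4.2 does not distinguish odd cycles from even ones, so it does not cover the polynomial case of bipartite graphs. We have not obtained a classification that covers both. Theorem 3.4 gives two different obstructions that such a classification would have to include: a long chain of odd cycles, and a single odd edge attached to a suitable bipartite network.
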